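# The Price of a Public Seed: Optimal Bias and Privacy for Compressing the High-Dimensional Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-REC replaces a noisy $d$-dimensional model update by a $b$-bit index into a public random codebook. Its analysis gives bias $O(2^{-b})$ and twice the Rényi privacy loss of the Gaussian mechanism. We determine how far any scheme can improve on this when the server sees the seed and privacy is measured by the whole $(\varepsilon,\delta)$ curve for adding or removing a client. Fix the ratio $\mu$ of clipping norm to noise scale, put $v=e^{\mu^2}-1-\mu^2$, and let $b\to\infty$ with $2^b=o(d)$. Among schemes as private as the Gaussian mechanism, the least total variation bias is $(1+o(1))\frac{v}{4\sqrt{2\pi}\,\mu}2^{-b}$. Among schemes with bias $o(2^{-b})$, the best Gaussian privacy parameter $\mu'$ satisfies $\mu'^2=\mu^2+(v+o(1))2^{-b}$. Both results follow from one exact trade-off. For longer and variable-length messages, we find up to constant factors the number of bits needed to make both the bias and the privacy excess at most $\delta$, for all small $\delta\ge d^{-d}$.

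## 1 Introduction

In private federated learning, a clipped update is hidden under Gaussian noise. The noisy update carries little information, so it should have a short description. DP-REC (Triastcyn et al., 2021) provides one: the client draws $K=2^b$ Gaussian candidates from a seed known to the server, selects one by importance sampling, and sends its index.

The analysis of DP-REC has two costs. The selected candidate is only approximately Gaussian, with bias at most $12e^{\mu^2}/K$ on test functions bounded by one. Also, the server sees the rejected candidates, and the privacy accounting doubles the Rényi divergence. The authors attribute their accuracy gap partly to this doubling and report that it looks tight in synthetic experiments. Later methods remove the bias or reduce the privacy overhead (Shah et al., 2022; Liu et al., 2024). To our knowledge, no lower bound says how small the two costs can be together.

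We answer this question for fixed $\mu$, under the add/remove accounting of DP-REC. First, for $1\ll K\ll d$, we prove a lower bound for every $b$-bit scheme. Any $K$ points in high dimension are unbalanced in typical directions, and a server that knows the points can use the imbalance to sharpen its tests. Second, we match this bound, including the constant, with a scheme that costs $O(Kd)$ operations, as DP-REC does. At negligible bias, the factor $2$ becomes $1+(v/\mu^2)2^{-b}$, which is optimal to first order for Gaussian differential privacy. Third, we treat long and variable-length messages. The sum of bias and privacy excess stays at $2^{-(1+o(1))b}$ for $b=d^{o(1)}$, and it can fall faster than exponentially only when $b\ge d^{1-o(1)}$.

## 2 Optimal private compression of Gaussian updates

Rescale the noise to unit variance, so that a clipped update is a vector $x\in\mathbb R^d$ with $\|x\|\le\mu$. Write $\gamma_x=\mathcal N(x,I_d)$, $\gamma=\gamma_0$, and
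$$r_x(y)=\frac{d\gamma_x}{d\gamma}(y)=e^{\langle x,y\rangle-\|x\|^2/2}.$$
Let $\mathsf r=e^{\mu Z-\mu^2/2}$ with $Z\sim\mathcal N(0,1)$, and let $p$ be the density of $\mathsf r$. Throughout, $\mu>0$ is fixed, constants $c,C>0$ may depend on it, and $\log$ has base 2.

### 2.1 Schemes, bias and privacy

A *scheme* has a seed $R$ that is independent of the data. The seed determines codewords $y_m\in\mathbb R^d$, indexed by binary strings, and encoding probabilities $\pi_m(x)$, all measurably. The client sends $M\sim\pi(x)$ and the server outputs $y_M$. A *$b$-bit scheme* uses only the $K=2^b$ strings of length $b$. The seed is free, and any randomness of the decoder can be included in it.

The *bias* is the supremum over $\|x\|\le\mu$ of the total variation distance between the law of $y_M$ and $\gamma_x$.

Let $P_x$ be the law of the server's view $(R,M)$. As in DP-REC, an absent client is represented by $x=0$. The scheme has *privacy profile* $H'$ if
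$$P_x(A)-uP_0(A)\le H'(u)\qquad\text{for all events }A,\ u>0,\ \|x\|\le\mu. \tag{1}$$
The uncompressed Gaussian mechanism has profile $H(u)=H_\mu(u)=\mathbb E(\mathsf r-u)_+$.

By taking complements, the values $u<1$ in (1) bound $P_0$ in terms of $P_x$. Since $H(u)=1-u+uH(1/u)$, we get two translations:

- Profile $H_{\mu'}$ means $\mu'$-Gaussian differential privacy, or $\mu'$-GDP (Dong et al., 2022).
- Profile $H(u)+\delta\min(1,u)$ means $(\varepsilon,H(e^\varepsilon)+\delta)$-DP for every $\varepsilon\ge0$. We then say that the *privacy excess* is at most $\delta$.

### 2.2 A centred codebook with recalibrated weights

Our scheme has a block size $n$ and two functions $\psi,h$ with $\mathbb E\psi(\mathsf r)=\mathbb Eh(\mathsf r)=1$. They are specified in Appendix A.3. The function $\psi$ is close to the identity but clipped at two distant levels. The function $h$ decides which candidates absorb the normalisation error.

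> **Algorithm 1** (client side, for $\|x\|=\mu$).
>
> 1. From the seed, generate $K/n$ independent blocks. For each block, draw $Z_1,\dots,Z_n\sim\gamma$ independently and use the codewords $\sqrt{n/(n-1)}\,(Z_i-\bar Z)$, where $\bar Z$ is their mean.
> 2. For all $K$ codewords, compute $r_k=r_x(y_k)$. Let $\bar\psi$ and $\bar h$ be the averages of $\psi(r_k)$ and $h(r_k)$.
> 3. If $|\bar\psi-1|$ and $|\bar h-1|$ are at most $K^{-2/5}$, set $L_k=\psi(r_k)-h(r_k)(\bar\psi-1)/\bar h$. Otherwise set $L_k=1$.
> 4. Send $k$ with probability $L_k/K$.

For $x=0$, the client sends a uniform index. For $0<\|x\|<\mu$, it appends the coordinate $\sqrt{\mu^2-\|x\|^2}$ to $x$ and generates that coordinate of the codebook privately.

With $\psi(u)=h(u)=u$, the formula in step 3 reduces to the importance weights of DP-REC.

### 2.3 The exact trade-off

Our main result compares a single integral of the allowed errors with
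$$v=e^{\mu^2}-1-\mu^2 .$$

**Theorem 1.** *Fix $\alpha>0$ and a bounded continuous function $\beta:(0,\infty)\to[0,\infty)$. For $K=2^b$, let $H^{(K)}\ge H$ be functions such that $K(H^{(K)}-H)\to\beta$ uniformly. Put*
$$J=2\left(\int_0^\infty\sqrt{(\alpha+\beta(u))\,p(u)}\,du\right)^2 .$$

*(i) If $J<v$, there is $K_0$ such that, for $K\ge K_0$ and $d\ge K_0K$, no $b$-bit scheme has bias at most $\alpha/K$ and privacy profile $H^{(K)}$.*

*(ii) If $J>v$, then for all large $K$ and every $d$, Algorithm 1 with suitable parameters has bias at most $\alpha/K$ and privacy profile $H^{(K)}$.*

*Proof.* See Appendices A.2 and A.3. ∎

**Corollary 2.** *Let $b\to\infty$ with $2^b=o(d)$.*

*(a) The least bias of a $\mu$-GDP $b$-bit scheme is*
$$(1+o(1))\,\frac{e^{\mu^2}-1-\mu^2}{4\sqrt{2\pi}\,\mu}\;2^{-b}.$$

*(b) Every sequence of $\mu'$-GDP $b$-bit schemes with bias $o(2^{-b})$ has $\mu'^2\ge\mu^2+(v-o(1))2^{-b}$. Such a sequence exists with $\mu'^2=\mu^2+v2^{-b}$.*

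*Proof.* For (a), take $H^{(K)}=H$. The substitution $u=e^z$ gives $\int\sqrt p=(8\pi\mu^2)^{1/4}$, so $J=4\sqrt{2\pi}\,\mu\alpha$.

For (b), take $H^{(K)}=H_{\mu'}$ with $\mu'^2=\mu^2+a/K$. Differentiation gives $\partial H_\mu(u)/\partial(\mu^2)=u^2p(u)/2$, which is continuous in $\mu$ uniformly in $u$. Thus $\beta(u)=au^2p(u)/2$. Since $\int up(u)\,du=1$, we have $J>a$, and $J\to a$ as $\alpha\to0$. Apply (i) with $a<v$. Then apply (ii) with $a=v$, letting $\alpha$ tend to zero slowly. ∎

**Accounting.** Under $\mu'$-GDP, the pair $(P_x,P_0)$ is a post-processing of the pair $(\mathcal N(\mu',1),\mathcal N(0,1))$ (Dong et al., 2022). Its Rényi divergences, including those of subsampled mixtures, are therefore at most the Gaussian ones. In case (a), they need neither doubling nor an additive failure probability.

**Privacy is the obstacle.** Without a privacy constraint, the client can run rejection sampling on the $K$ candidates with acceptance probability $\min(r_x/\sqrt K,1)$. The bias is then at most $H(\sqrt K)+e^{-c\sqrt K}=e^{-\Omega(b^2)}$. So the rate $2^{-b}$ is not forced by compression alone.

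**Where the constant comes from.** Informally, the likelihood ratios of $K$ independent candidates have an average with variance $(e^{\mu^2}-1)/K$. Encoding probabilities must sum to one, so the encoder has to cancel this fluctuation, and doing so leaks information. Centring the codebook removes the linear part $\mu^2/K$ of the variance. When $K\ll d$, no arrangement of the codewords removes more.

### 2.4 Long and variable-length messages

Once $K$ exceeds $d$, a codebook can balance higher moments as well. The next bound allows for this. It also covers variable-length schemes, including exact samplers.

**Theorem 3.** *There is $C=C(\mu)$ with the following property. Suppose a scheme has bias and privacy excess at most $\delta\in(0,1/2]$. Let $b$ be its expected message length when $x$ is uniform on the sphere of radius $\mu$. Then, for every integer $t\ge1$,*
$$b\ \ge\ \min\left\{\log\frac1\delta-2t\log(Ct),\ \ t\log\frac d{Ct}\right\}.$$

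*Proof.* See Appendix A.4. ∎

Let $b^*(\delta,d)$ be the infimum, over such schemes, of the expected message length at the worst input.

**Theorem 4.** *Let $T=\log(1/\delta)$ exceed a constant depending on $\mu$, and put $t_*=T/\log T$.*

*(a) If $\delta\ge d^{-A}$ for a fixed $A>0$, then $b^*=T+O_{\mu,A}(1)$.*

*(b) If $T\to\infty$ and $T=d^{o(1)}$, then $b^*=(1+o(1))T$.*

*(c) If $\delta\ge d^{-d}$, then $b^*=\Theta_\mu\big(\min\{T,\ t_*\log(2d/t_*)\}\big)$.*

*All the upper bounds are attained with fixed-length messages.*

*Proof.* See Appendix A.5. ∎

## 3 Related work

Compression by importance sampling was developed by Havasi et al. (2019), and the bias bound used in DP-REC is due to Agapiou et al. (2017). Harsha et al. (2007) and Block and Polyanskiy (2023) study the limits of sampling from shared candidates. They impose no privacy constraint, so their bounds do not capture the effect in Theorem 1.

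Several works protect the client against a decoder who knows the seed. Feldman and Talwar (2021) use rejection sampling and pseudorandom generators. Shah et al. (2022) show that importance sampling turns $\varepsilon$-local DP into $2\varepsilon$-local DP, or into approximate DP with an increase of order $K^{-1/2}$ in $\varepsilon$. For cap-based mechanisms they restore $\varepsilon$ by clipping the selection probabilities, which is a precedent for our clipping step. Liu et al. (2024) simulate any $(\varepsilon,\delta)$-DP mechanism exactly with $(2a\varepsilon,2\delta)$-DP, for any $a>1$. They can bring the multiplier near one, with a length bound polynomial in the inverse of the added failure probability. Flamich et al. (2026) give an approximate variant with bounded running time. These are achievability results. Dithering also reproduces Gaussian noise exactly, but its privacy relies on trusted or secure aggregation (Hasırcıoğlu and Gündüz, 2024; Hegazy et al., 2024).

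Chen et al. (2020) and Isik et al. (2023) optimise mean squared error under pure local DP and a bit budget. The latter use a randomly rotated simplex, which is close to our centred blocks.

Our geometric step adapts the argument of Welch (1974), in the positive-definite form used for spherical designs and energies (Delsarte et al., 1977; Cohn and Kumar, 2007). The upper bound for long messages uses Carathéodory reduction of a random sample, a standard device in cubature (see Hayakawa et al., 2022). Our contributions are the conversion of codebook imbalance into a privacy attack, its extension to codewords of varying norm, and the encoder that matches it.

## 4 Numerical comparison

Table 1 evaluates the constants at four clipping ratios used by Triastcyn et al. (2021). Their bias bound corresponds to $6e^{\mu^2}/K$ in total variation. The last two columns are limits for a single codebook. They are not measurements at a particular $b$.

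**Table 1:** Coefficients of $2^{-b}$.

| Setting | $\mu$ | DP-REC bias bound | Least bias under $\mu$-GDP | Least $\mu'^2/\mu^2-1$ at negligible bias |
|---|---|---|---|---|
| MNIST, $\varepsilon=3$ | 0.545 | 8.1 | 0.0089 | 0.16 |
| StackOverflow, $\varepsilon=1$ | 1.227 | 27 | 0.16 | 1.33 |
| FEMNIST, $\varepsilon=3$ | 1.41 | 44 | 0.31 | 2.17 |
| Shakespeare, $\varepsilon=3$ | 1.435 | 47 | 0.33 | 2.32 |

## 5 Conclusion

Compressing a Gaussian update need not double its privacy loss. In high dimension, however, a public codebook always costs order $2^{-b}$ in bias or privacy. Theorem 1 gives the exact exchange between the two when $1\ll2^b\ll d$.

The lower bounds use the whole add/remove privacy curve. They say nothing about a constraint at a single $(\varepsilon,\delta)$, or about replacement of one client by another. We leave open the exact constant when $2^b$ is comparable to $d$ or larger, the regime where $\mu$ grows with $b$, and the performance of Algorithm 1 at small $b$.

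# Appendix

## A Proofs

We write $w_m=\pi_m(0)$ and $\hat y=y/\|y\|$, with an arbitrary fixed unit vector for $\hat 0$.

### A.1 Facts about the sphere

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. Norms of functions of $\theta$ refer to this probability measure. Let $f_\ell$ be the projection of $f$ on the spherical harmonics of degree $\ell$. This space has dimension $D_\ell$ and reproducing kernel $D_\ell G_\ell(\langle\cdot,\cdot\rangle)$, where $G_\ell$ is the Gegenbauer polynomial normalised by $G_\ell(1)=1$.

We use the following standard facts (see Atkinson and Han, 2012). For fixed $\ell$ and $d\to\infty$, we have $D_\ell\sim d^\ell/\ell!$. The three-term recurrence gives $G_\ell(g)=g^\ell+O(1/d)$ uniformly on $[-1,1]$. With $(a)_j$ the rising factorial,
$$g^k=\sum_{\ell+2j=k}\frac{k!}{2^k\,j!\,(d/2)_{\ell+j}}\,D_\ell G_\ell(g). \tag{2}$$
Summing (2) over $k$, the function $\phi_y(\theta)=e^{\mu\langle\theta,y\rangle}$ has the expansion
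$$\phi_y=\sum_\ell a_\ell(\|y\|)\,D_\ell G_\ell(\langle\cdot,\hat y\rangle),\qquad a_\ell(s)=\sum_{j\ge0}\frac{(\mu s/2)^{\ell+2j}}{j!\,(d/2)_{\ell+j}}. \tag{3}$$
In particular,
$$\frac{(\mu s/2)^\ell}{(d/2)_\ell}\ \le\ a_\ell(s)\ \le\ \frac{(\mu s/2)^\ell}{(d/2)_\ell}\,e^{\mu^2s^2/2d}. \tag{4}$$

We also use hypercontractivity (Beckner, 1992): for $1<q\le q'<\infty$,
$$\Big\|\sum_\ell\Big(\frac{q-1}{q'-1}\Big)^{\ell/2}f_\ell\Big\|_{q'}\le\|f\|_q. \tag{5}$$

### A.2 Proof of Theorem 1(i)

Suppose the claim fails. Then there are schemes with bias at most $\alpha/K$ and profile $H^{(K)}$ along a sequence with $K\to\infty$ and $K/d\to0$. All error terms below refer to this sequence and are uniform in the seed.

**Step 1: a distribution of thresholds.** Put $B=\alpha+\beta$. The probability density $\omega_*\propto\sqrt{p/B}$ satisfies
$$2\int B\omega_*\int\frac p{\omega_*}=J<v.$$
Mix it with a sufficiently small multiple of the density $(1+u)^{-2}$. The resulting density $\omega$ still satisfies $2I\int B\omega<v$, where $I=\int p/\omega$. Choose an even $n\ge2$ such that
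$$v_n:=\sum_{\ell=2}^n\frac{\mu^{2\ell}}{\ell!}>2I\int B\omega. \tag{6}$$

The function $(1+u)^2\omega(u)$ is continuous and positive, with positive limits at $0$ and $\infty$. Hence $c\le(1+u)^2\omega(u)\le C$, and $\ln\omega$ is uniformly continuous. Constants may now depend on $\omega$ and $n$.

**Step 2: every codebook is unbalanced.** Fix a seed and define
$$s(y)=e^{\mu\sqrt d\langle\theta,\hat y\rangle-\mu^2/2},\qquad F(\theta)=\sum_mw_ms(y_m),\qquad f=\sum_{\ell=2}^nF_\ell,\qquad N=\|f\|_2 .$$
Since $\sqrt d\langle\theta,\hat y\rangle$ is 1-subgaussian, every positive or negative moment of $s(y)$ is bounded independently of $d$.

Let $g_{mm'}=\langle\hat y_m,\hat y_{m'}\rangle$ and $A_\ell=\sum_{m,m'}w_mw_{m'}G_\ell(g_{mm'})\ge0$. By (3),
$$N^2=\sum_{\ell=2}^n e^{-\mu^2}a_\ell(\sqrt d)^2D_\ell A_\ell=(1+o(1))\sum_{\ell=2}^n\frac{\mu^{2\ell}}{\ell!}A_\ell .$$
The polynomial $\sum_{\ell=2}^nz^\ell/\ell!$ is nonnegative on $\mathbb R$. Indeed, for $z<0$, a Taylor polynomial of $e^z$ of even degree is at least $e^z\ge1+z$. We may therefore replace $G_\ell(g)$ by $g^\ell+O(1/d)$ and drop the terms with $m\ne m'$. Since $\sum w_m^2\ge1/K$ and $K=o(d)$,
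$$N^2\ge\frac{v_n-o(1)}K. \tag{7}$$
Also, (2) with $k=2$ gives
$$\sum_{m,m'}w_mw_{m'}g_{mm'}^2\le A_2+\frac1d\le CN^2+\frac1d. \tag{8}$$

**Step 3: a correction computed from the seed.** Set
$$\lambda=\frac{\sqrt{v_n}}I,\qquad \tau(\theta)=-\frac{\lambda f(\theta)}{N\sqrt K},\qquad \Lambda(\theta)=\sum_m\frac{w_m}{\omega(s(y_m))}.$$
Then
$$\mathbb E_\theta\tau=0,\qquad \mathbb E_\theta\tau^2=\lambda^2/K,\qquad -\mathbb E_\theta[\tau F]=\lambda N/\sqrt K.$$
By (5), every moment of $\sqrt K\tau$ is bounded.

As $d\to\infty$, the variable $s(y)$ converges in law to $\mathsf r$. Since $1/\omega(s)\le C(1+s)^2$, uniform integrability gives $\mathbb E_\theta\Lambda\to I$.

If moreover $g=\langle\hat y,\hat y'\rangle\to0$, then $s(y)$ and $s(y')$ converge jointly to independent copies of $\mathsf r$. So for every $\epsilon>0$ and all large $d$, the covariance of $1/\omega(s(y))$ and $1/\omega(s(y'))$ is at most $\epsilon^2+C_\epsilon g^2$. By (8), the standard deviation of $\Lambda$ is then at most $2\epsilon+C_\epsilon N$. Cauchy–Schwarz yields
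$$\mathbb E_\theta[\tau^2\Lambda]\le\frac{\lambda^2I+o(1)+C\epsilon+C_\epsilon N}{K}.$$
The term $C_\epsilon N/K$ is negligible compared with $\lambda N/\sqrt K$, and $\epsilon$ is arbitrary. Using (7), we obtain
$$\mathbb E_\theta\Big[-\tau F-\frac{1+o(1)}2\tau^2\Lambda\Big]\ge\frac{\lambda\sqrt{v_n}-\lambda^2I/2-o(1)}K=\frac{v_n/(2I)-o(1)}K. \tag{9}$$

**Step 4: the test.** Let $x=\mu\theta$ and $s=s(y_M)$. Define
$$\Psi(z)=\int_0^z\omega(u)\,du,\qquad\Xi(z)=\int_0^zu\,\omega(u)\,du,$$
$$\mathcal G=\{K^{-1/10}\le s\le K^{1/10},\ |\tau|\le K^{-2/5}\}.$$
On $\mathcal G$, define $S$ by $\Psi(S)=\Psi(s)+\tau$. Since $\omega\ge cK^{-1/5}$ on $[0,2K^{1/10}]$, a solution exists for large $K$, and $|S-s|\le CK^{-1/5}$. Outside $\mathcal G$, put $S=s$.

For fixed $\theta$, the statistic $S$ is a function of the view. Apply (1) to $\{S>u\}$, integrate against $\omega$, and average over $\theta$. Writing $\mathbb E_x$ and $\mathbb E_0$ for expectations under $P_x$ and $P_0$ that include this average, we get
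$$\mathbb E_x\Psi(S)-\mathbb E_0\Xi(S)\le\int H\omega+\frac{\int\beta\omega+o(1)}K. \tag{10}$$
We now bound the left side from below, first with $s$ in place of $S$.

**Step 5: the value of the uncorrected test.** Since $0\le\Psi\le1$, the bias bound gives $\mathbb E_x\Psi(s)\ge\mathbb E_{\gamma_x}\Psi(s)-\alpha/K$. For uniform $\theta$, the law of $s(y)$ does not depend on $y$, so $\mathbb E_0\Xi(s)=\mathbb E_\gamma\Xi(s)$. With $r=r_x(y)$,
$$r\Psi(s)-\Xi(s)=\int_0^s(r-u)\,\omega(u)\,du\ \ge\ \int_0^\infty(r-u)_+\,\omega(u)\,du-C(r-s)^2 .$$
Furthermore,
$$|r-s|\le\mu\,\big|\sqrt d\langle\theta,\hat y\rangle\big|\cdot\Big|\frac{\|y\|}{\sqrt d}-1\Big|\cdot(r+s).$$
Hölder's inequality gives $\mathbb E_\gamma(r-s)^2=O(1/d)=o(1/K)$. Hence
$$\mathbb E_x\Psi(s)-\mathbb E_0\Xi(s)\ge\int H\omega-\frac{\alpha+o(1)}K. \tag{11}$$

**Step 6: the gain from the correction.** We have $\Psi(S)-\Psi(s)=\tau1_{\mathcal G}$. The seed has the same law under every $P_x$, so $\mathbb E_x\tau=0$. By the moment bounds, the event $|\tau|>K^{-2/5}$ contributes $o(1/K)$ to this expectation.

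The event $s\notin[K^{-1/10},K^{1/10}]$ has $\gamma_x$-probability $O(1/K)$, by Cauchy–Schwarz and the moment bounds. By the bias bound, it also has $P_x$-probability $O(1/K)$. Where $|\tau|\le K^{-2/5}$, it therefore contributes $O(K^{-7/5})$. Thus
$$\mathbb E_x[\Psi(S)-\Psi(s)]=o(1/K). \tag{12}$$

The first two derivatives of $\Xi\circ\Psi^{-1}$ at $\Psi(z)$ are $z$ and $1/\omega(z)$. Taylor's theorem and the uniform continuity of $\ln\omega$ give
$$\Xi(S)-\Xi(s)\le s\tau1_{\mathcal G}+\frac{(1+o(1))\,\tau^2}{2\omega(s)}.$$
The moment bounds show that $\mathbb E_0[s|\tau|1_{\mathcal G^c}]=o(1/K)$. Averaging over $M\sim w$ turns $s$ into $F$ and $1/\omega(s)$ into $\Lambda$. By (9),
$$-\mathbb E_0[\Xi(S)-\Xi(s)]\ge\frac{v_n/(2I)-o(1)}K. \tag{13}$$

Adding (11), (12) and (13) and comparing with (10) gives $\int B\omega\ge v_n/(2I)$. This contradicts (6). ∎

### A.3 Proof of Theorem 1(ii)

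It suffices to treat $\|x\|=\mu$. For a shorter nonzero update, both the output and the view are obtained from the scheme in dimension $d+1$ by forgetting a coordinate. For $x=0$ the output is exactly Gaussian. Nothing below depends on $d$.

**Step 1: parameters.** Each codeword has law $\gamma$. Within a block, the projections on $x$ have correlation $-1/(n-1)$. The sum of the $r_k$ over a block therefore has variance $n\tilde v_n$, where
$$\tilde v_n=e^{\mu^2}-1+(n-1)\big(e^{-\mu^2/(n-1)}-1\big)\longrightarrow v\qquad(n\to\infty).$$

Put $B=\alpha+\beta$ and $h_*=\sqrt{B/p}\,/\int\sqrt{Bp}$. Then $\mathbb Eh_*(\mathsf r)=1$ and $\frac12vh_*^2p=(v/J)B$. Approximate $h_*$ from below by a nonnegative Lipschitz function with compact support in $(0,\infty)$, and rescale it to have mean one. Since $v<J$ and $B\ge\alpha$, this gives a function $h$, a power of two $n\ge2$, and $\kappa\in(0,\alpha)$ such that
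$$\tfrac12\tilde v_nh(u)^2p(u)\le B(u)-2\kappa\qquad\text{for all }u>0. \tag{14}$$
These are fixed as $K\to\infty$.

Choose $u_0<1<u_1$ by
$$\mathbb E(u_0-\mathsf r)_+=\mathbb E(\mathsf r-u_1)_+=\frac{\alpha-\kappa}K,$$
and let $\operatorname{cl}$ denote clipping to $[u_0,u_1]$. Then $\mathbb E\operatorname{cl}(\mathsf r)=1$, $u_0\to0$, $u_1\to\infty$ and $u_1=K^{o(1)}$.

Let the first block have indices $1,\dots,n$, and define
$$\zeta(u)=\mathbb E\Big[\sum_{j=1}^n(r_j-1)\,\Big|\,r_1=u\Big],\qquad\zeta_0=\mathbb E[h(\mathsf r)\zeta(\mathsf r)],\qquad\psi=\operatorname{cl}+\frac{h\cdot(\zeta-\zeta_0)}K .$$
The function $\zeta$ is continuous and $\mathbb E\zeta(\mathsf r)=0$. We have $\mathbb E\psi(\mathsf r)=1$, and $\psi(\mathsf r)\to\mathsf r$ in $L^2$.

**Step 2: the encoder is well defined.** Let $\mathcal E$ be the event tested in step 3 of the algorithm. Hoeffding's inequality over the blocks gives $\Pr(\mathcal E^c)\le\exp(-K^{1/5-o(1)})$. The random variables below are bounded by $K^{o(1)}$, so $\mathcal E^c$ contributes $o(1/K)$ to their expectations.

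In both cases of step 3, $\sum_kL_k=K$. On $\mathcal E$, either $h(r_k)=0$ and $L_k=\operatorname{cl}(r_k)$, or $r_k$ lies in the support of $h$ and $L_k=r_k+o(1)$. Hence, for large $K$, we always have $L_k\in[u_0,u_1]$.

**Step 3: bias.** Let $W$ and $W'$ be the contributions of all blocks but the first to $\bar\psi-1$ and $\bar h-1$. They are centred and independent of the first block, whose own contributions are at most $K^{-1+o(1)}$ in absolute value. Independence of the blocks gives
$$\mathbb EW^2=\frac{\tilde v_n+o(1)}K,\qquad\mathbb EWW'=\frac{\zeta_0+o(1)}K .$$
On $\mathcal E$,
$$\frac{\bar\psi-1}{\bar h}=(\bar\psi-1)-(\bar\psi-1)(\bar h-1)+O(K^{-6/5}).$$
Given $r_1$, the first two terms on the right together have conditional mean $(\zeta(r_1)-\zeta_0)/K$, up to $o(1/K)$ in $L^1$. The correction in $\psi$ cancels this drift, so
$$\mathbb E\,\big|\,\mathbb E[L_1\mid r_1]-\operatorname{cl}(r_1)\big|=o(1/K). \tag{15}$$

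By symmetry among the indices, the output has density $\mathbb E[L_1\mid y_1=y]$ with respect to $\gamma$. This depends on $y$ only through $r_x(y)$, because the components of the codebook orthogonal to $x$ are independent of those along $x$. The bias is thus at most
$$\tfrac12\mathbb E|\operatorname{cl}(\mathsf r)-\mathsf r|+o(1/K)=\frac{\alpha-\kappa+o(1)}K\le\frac\alpha K .$$

**Step 4: privacy.** The likelihood ratio $dP_x/dP_0$ is $L_M$. We must therefore show $\mathbb E(L_1-u)_+\le H^{(K)}(u)$. If $u\notin(u_0,u_1)$, the left side equals $(1-u)_+\le H(u)$, and we are done.

For $u_0<u<u_1$, write
$$(L_1-u)_+=(\operatorname{cl}(r_1)-u)_++(L_1-\operatorname{cl}(r_1))1_{\{r_1>u\}}+\Gamma,$$
where $\Gamma=(u-L_1)_+$ if $r_1>u$, and $\Gamma=(L_1-u)_+$ otherwise. The first term has mean $H(u)-(\alpha-\kappa)/K$. The second has mean $o(1/K)$, uniformly in $u$, by (15).

On $\mathcal E$, the term $\Gamma$ vanishes unless $h(r_1)>0$ and $|r_1-u|\le CK^{-2/5}$. In that case, since $h$ is Lipschitz,
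$$L_1=r_1-h(u)W+O(K^{-4/5}),$$
and so
$$\Gamma\le\Big(h(u)W\operatorname{sgn}(r_1-u)+CK^{-4/5}-|r_1-u|\Big)_+ .$$
Integrate over $r_1$, which is independent of $W$. Its density in this window is at most $p(u)+o(1)$, because $p$ is uniformly continuous. Uniformly in $u$, we get
$$\mathbb E\Gamma\le\frac{p(u)+o(1)}2\,\mathbb E\big(h(u)|W|+CK^{-4/5}\big)^2+o(1/K)\le\frac{\frac12\tilde v_nh(u)^2p(u)+o(1)}K .$$
By (14),
$$\mathbb E(L_1-u)_+\le H(u)+\frac{\beta(u)-\kappa+o(1)}K\le H^{(K)}(u)$$
for all large $K$. ∎

### A.4 Proof of Theorem 3

We may assume $d\ge8\mu^2$ and $t\le d/4$. Otherwise the bound is trivial for large $C$. We first show that the encoder must be close to an exponential tilt of fixed weights.

**Lemma 5.** *There are weights $0\le w'_m\le w_m$, depending only on the seed, with two properties. First, $\mathbb E\sum_mw'_m1_{\{y_m\in A\}}\le\gamma(A)$ for every Borel set $A$. Second, whenever $\|x\|=\mu$,*
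$$U_x:=\sum_m|\pi_m(x)-w'_mr_x(y_m)|\qquad\text{satisfies}\qquad\mathbb EU_x^{4/3}\le C\delta^{2/3}.$$

*Proof.* Let $\nu_x$ be the output law and $\chi_x=d(\nu_x\wedge\gamma_x)/d\nu_x$. Put $\pi'_m=\pi_m(x)\chi_x(y_m)$ and $w'_m=w_m\chi_0(y_m)$. Each replacement removes expected mass at most $\delta$. The resulting output measures are dominated by $\gamma_x$ and $\gamma$, respectively.

Omit the index $m$, write $r=r_x(y_m)$, and read $0/0$ as $0$. Then
$$\frac{\pi'+w'r^2}{(1+r)^2}=\frac{\pi'w'}{\pi'+w'}+\frac{(\pi'-w'r)^2}{(\pi'+w')(1+r)^2}. \tag{16}$$
Sum over $m$ and take expectations. By domination, the left side contributes at most $\mathbb E[\mathsf r/(1+\mathsf r)]$.

For the first term on the right, use
$$\frac{\pi w}{\pi+w}=\int_0^\infty\min(\pi,uw)\,\frac{2\,du}{(1+u)^3}.$$
Privacy gives $\mathbb E\sum\min(\pi,uw)\ge1-H(u)-\delta=\mathbb E\min(\mathsf r,u)-\delta$. Also, $\pi w/(\pi+w)$ is 1-Lipschitz in each argument. So the first term on the right of (16) contributes at least $\mathbb E[\mathsf r/(1+\mathsf r)]-3\delta$. The sum $Q$ of the last terms therefore has $\mathbb EQ\le3\delta$.

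Let $Q'=\sum(\pi'+w')(1+r)^2$. By Cauchy–Schwarz and domination,
$$\mathbb EQ'^2\le2\,\mathbb E\sum(\pi'+w')(1+r)^4\le C.$$
Cauchy–Schwarz also gives $\sum|\pi'-w'r|\le\sqrt{QQ'}$, and by Hölder's inequality
$$\mathbb E(QQ')^{2/3}\le(\mathbb EQ)^{2/3}(\mathbb EQ'^2)^{1/3}\le C\delta^{2/3}.$$
Finally, $\sum(\pi-\pi')$ lies in $[0,1]$ and has mean at most $\delta$. ∎

**Step 1: a kernel for codewords of varying norm.** By (2),
$$g^{2t}=\sum_{\ell\le2t}\kappa_\ell D_\ell G_\ell(g),\qquad\kappa_\ell\ge0,\qquad\sum_\ell\kappa_\ell D_\ell=1,\qquad\kappa_0\le(2t/d)^t .$$
Put $\rho=2\sqrt d$, and define a Hilbert seminorm on functions on the sphere by
$$[f]^2=\sum_{\ell\le2t}\frac{\kappa_\ell}{a_\ell(\rho)^2}\|f_\ell\|_2^2 .$$
By (2), (4) and $\ell\le d/2$,
$$\frac{\kappa_\ell}{a_\ell(\rho)^2}\le\frac{(2t)!}{4^t}\cdot\frac{(d/2)_\ell}{(\mu^2d)^\ell}\le t^{2t}\mu^{-2\ell}.$$
Together with (5) for $q=4/3$ and $q'=2$, this gives the first of the bounds
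$$[f]\le(Ct)^t\|f\|_{4/3},\qquad[1]\le(2t/d)^{t/2}. \tag{17}$$
The second follows from $a_0\ge1$.

The inner product of $\phi_y$ and $\phi_{y'}$ in this seminorm is
$$k(y,y')=\sum_{\ell\le2t}\kappa_\ell\,\frac{a_\ell(\|y\|)\,a_\ell(\|y'\|)}{a_\ell(\rho)^2}\,D_\ell G_\ell(\langle\hat y,\hat y'\rangle).$$
We claim that $k\ge0$ when both points lie in the ball of radius $\rho$. When both norms equal $\rho$, we have $k=\langle\hat y,\hat y'\rangle^{2t}\ge0$. As a function of either point, $k$ is an integral of $\phi_y(\theta)$ against a polynomial in $\theta$, so it is smooth and solves $\Delta k=\mu^2k$. Such a function has no negative interior minimum. Applying this in each variable in turn proves the claim.

On the diagonal, $k(y,y)$ is a convex combination of the numbers $a_\ell(\|y\|)^2/a_\ell(\rho)^2$. Call $y$ *typical* if $\sqrt d/3\le\|y\|\le\rho$. For typical $y$, (4) gives $[\phi_y]\ge c^t$. For $\|y\|>\rho$, it gives
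$$[\phi_y]\le(\|y\|/\rho)^{d/2}\,e^{\mu^2\|y\|^2/2d}\le e^{\|y\|^2/8}.$$
Consequently,
$$\int_{\|y\|>\rho}[\phi_y]\,d\gamma\le e^{-d}\int e^{3\|y\|^2/8}\,d\gamma=(2/e)^d\le(t/d)^{t/2}, \tag{18}$$
where the last step uses $t\ln(d/t)\le d/e$.

**Step 2: the weights are small.** Let $f=\sum_mw'_m\phi_{y_m}$, and split it as $f_{\rm in}+f_{\rm out}$ according to whether $\|y_m\|\le\rho$. These series converge in $L^2$ almost surely, by the domination in Lemma 5. Since $k\ge0$ inside the ball,
$$c^t\Big(\sum_{y_m\text{ typical}}w_m'^2\Big)^{1/2}\le[f_{\rm in}]\le[f-e^{\mu^2/2}]+e^{\mu^2/2}[1]+[f_{\rm out}].$$
The encoding probabilities sum to one, so $|f(\theta)-e^{\mu^2/2}|\le e^{\mu^2/2}U_{\mu\theta}$. Lemma 5 and Jensen's inequality give $\mathbb E\|f-e^{\mu^2/2}\|_{4/3}\le C\sqrt\delta$. With (17) and (18), we obtain
$$\mathbb E\Big(\sum_{y_m\text{ typical}}w_m'^2\Big)^{1/2}\le\epsilon:=(Ct)^t\sqrt\delta+(Ct/d)^{t/2}. \tag{19}$$

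**Step 3: short messages are unlikely.** Let $x=\mu\theta$ with $\theta$ uniform. Replacing $\pi_m(x)$ by $w'_mr_x(y_m)$ changes any probability by at most $\mathbb EU_x\le C\sqrt\delta$.

The chi-squared Chernoff bound shows that atypical points have $\gamma$-mass at most $2e^{-0.65d}$. By Cauchy–Schwarz, their $\gamma_x$-mass is at most $C(2/e)^d$. For typical $y$, (4) gives $\mathbb E_\theta r_{\mu\theta}(y)\le e^{2\mu^2}$.

There are at most $2^{j+1}$ strings of length at most $j$. So Cauchy–Schwarz and (19) give, for every $j\ge0$,
$$\Pr(\operatorname{length}(M)\le j)\le C\sqrt\delta+C(2/e)^d+C2^{j/2}\epsilon\le C2^{j/2}\epsilon .$$
Integrating over $j$ yields $b\ge2\log(1/\epsilon)-C$. This is the theorem, after enlarging the constant. ∎

### A.5 Proof of Theorem 4

**Lower bounds.** We apply Theorem 3 with three choices of $t$.

For (a), take $t=\lceil A\rceil$.

For (b), take $t=\lceil2T/\log d\rceil$. Then $t\log(d/Ct)\ge T$ eventually, while $t\log(Ct)=o(T)$.

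For (c), note that $t_*\le d$ and $t_*\log t_*\le T$. Take $t=\lceil ct_*\rceil$ with $c=\min\{1/8,1/(4C)\}$. For large $T$ we have $t\le2ct_*$. Hence $2t\log(Ct)\le T/2$ and $t\log(d/Ct)\ge ct_*\log(2d/t_*)$.

**Upper bounds.** Theorem 1(ii), with $H^{(K)}=H$ and a large fixed $\alpha$, gives $b^*\le T+C$ in every dimension. It remains to achieve $O(t_*\log(2d/t_*))$ bits.

Draw $n$ independent points from $\gamma$. Consider the probability vectors on these points that give every polynomial of degree at most $t$ the same average as the uniform vector does. They form a polytope whose vertices have at most $\binom{d+t}t$ nonzero entries.

Write the uniform vector as a convex combination of vertices, using the coefficients of least Euclidean norm to make the choice measurable. Let the seed select a vertex $w$ with these probabilities. The codebook is the support of $w$, and the encoder is
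$$\pi_m(x)=\frac{w_mr_x(y_m)}F,\qquad F=\sum_mw_mr_x(y_m).$$
Under $P_0$ the output has law $\gamma$.

Split $r_x$ into its Hermite components of degree at most $t$ and the remainder. The component of degree $\ell$ has squared $L^2(\gamma)$ norm $\|x\|^{2\ell}/\ell!$. The $w$-average of the first part equals its average over the $n$ independent points. The expected absolute $w$-average of the remainder is at most its $L^1(\gamma)$ norm. Thus
$$\mathbb E|F-1|\le\delta_0:=e^{\mu^2/2}\left(\frac1{\sqrt n}+\frac{\mu^{t+1}}{\sqrt{(t+1)!}}\right).$$

With $r=r_x(y_M)$, we have $dP_x/dP_0=r/F$, and under $P_0$,
$$\mathbb E|r/F-r|=\mathbb E|F-1|\le\delta_0 .$$
So the bias is at most $\delta_0$, and $\mathbb E(r/F-u)_+\le H(u)+\delta_0$ for $u\ge1$. In the other direction,
$$(1-ur/F)_+\le(1-ur)_++|F-1|,$$
which gives $\mathbb E(1-ur/F)_+\le H(u)+\delta_0$. The privacy excess is therefore at most $\delta_0$.

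Take $t=\lceil3t_*\rceil$, so that $\log\sqrt{(t+1)!}=(3/2+o(1))T$ as $T\to\infty$. For large $T$ and sufficiently large $n$, we have $\delta_0\le\delta$. The message length is
$$\Big\lceil\log\binom{d+t}t\Big\rceil\le1+t\log\frac{e(d+t)}t=O\big(t_*\log(2d/t_*)\big).\qquad∎$$
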